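# Strong convergence of the simultaneous cutter method with dynamic weights for proximal cutters without a common fixed point

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Nimana and Artsawang proved that a simultaneous cutter method with dynamic weights converges strongly to the common fixed point of minimal norm. We remove the assumption that a common fixed point exists when the cutters are proximal mappings, for instance metric projections. For three classes of dynamic weights, each with an explicit interval of relaxation parameters, the same iteration converges strongly to the minimal norm fixed point of the weighted average of the cutters, provided that this average has a fixed point. For projections and weights proportional to a differentiable function of the residuals, we determine exactly when the whole interval $(0,2)$ remains admissible. For $m$ projections and weights proportional to a fixed power $q>0$ of the residuals, the largest interval admissible for variable relaxation parameters has length of exact order $m^{-1/(q+1)}$. For an implicit version of the weights, the interval $(0,1)$ is admissible for all $m$, and we characterize the continuous positive weight rules with this property.

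*Key words and phrases:* cutter, dynamic weights, inconsistent feasibility problem, minimal norm solution, strong convergence.

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space and $T_1,\dots,T_m:\mathcal H\to\mathcal H$ are cutters. Our starting point is the problem

$$\text{minimize }\tfrac12\|x\|^2\quad\text{subject to }x\in\bigcap_{i=1}^m\operatorname{Fix}T_i. \tag{1.1}$$

A dynamic weight function is a map $w=(\omega_1,\dots,\omega_m)$ from $\mathcal H$ to the standard simplex $\Delta_m$. It defines the operator $Sx:=\sum_i\omega_i(x)T_ix$. Nimana and Artsawang [17] studied the iteration

$$x_{k+1}=\delta_kx_k+\lambda_k\big(S(\delta_kx_k)-\delta_kx_k\big), \tag{1.2}$$

where $\lambda_k\in(\varepsilon,2-\varepsilon)$, $\delta_k\in[0,1)$, $\delta_k\to1$ and $\sum_k(1-\delta_k)=\infty$. Their Theorem 3.2 gives strong convergence to the solution of (1.1) if the weights are regular, each $T_i-I$ is demi-closed at $0$, and the cutters have a common fixed point. Their experiments use metric projections and the weights

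$$\omega_i(x)=\frac{\|T_ix-x\|}{\sum_j\|T_jx-x\|}. \tag{1.3}$$

The iteration combines Cimmino's simultaneous step [8] with Halpern's anchoring [12], in the form given by Boţ, Csetnek and Meier [3]. For consistent problems there is a wide theory. Dynamic weights and extrapolation are treated in [4, 5], variational inequalities in [11], and rates under error bounds in [1].

Constraints obtained from data are often inconsistent; see the survey [6]. With constant weights, the simultaneous projection method then converges weakly to a least-squares point, if one exists [9, 10]. In that case $S$ is firmly nonexpansive, so the anchored version is covered by the theory for a single operator. Less is known for dynamic weights. Iusem and De Pierro [13] rescale the weights according to the violated constraints and obtain local convergence for inconsistent problems in finite dimension. The recent paper [19] concerns boundedness of the iterates. The difficulty is that, without a common fixed point, a dynamically weighted average of projections need not be a cutter.

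We replace (1.1) by

$$\text{minimize }\tfrac12\|x\|^2\quad\text{subject to }x\in\operatorname{Fix}S. \tag{1.4}$$

Under the hypotheses of [17], the two problems coincide. For projections onto sets $C_i$ and the weights (1.3), the constraint set of (1.4) consists of the minimizers of $\sum_i\operatorname{dist}(\cdot,C_i)^3$, whether or not the sets intersect.

Our main result, Theorem 3.1, shows that (1.2) solves (1.4) for proximal cutters and three classes of weights, whenever $\operatorname{Fix}S\ne\emptyset$. Each class comes with a converse.

* For projections and weights proportional to $\varphi(\|T_ix-x\|)$, with $\varphi$ continuous on $[0,\infty)$ and positive and differentiable on $(0,\infty)$, all the parameters of [17] remain admissible if and only if $\varphi$ is nonincreasing and $t\varphi(t)$ is nondecreasing.
* For projections and $\varphi(t)=t^q$ with fixed $q>0$, the best upper bound on $(\lambda_k)$ has exact order $m^{-1/(q+1)}$. For the weights (1.3), it lies between $2/(2+\sqrt m)$ and $C/\sqrt m$, and it equals $1$ when $m=2$.
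* If the weights are evaluated implicitly at the point $Sx$, then the interval $(0,1)$ is admissible for every $m$ and every pseudomonotone weight rule. The rule need not come from an objective function. Among continuous positive rules, pseudomonotonicity is also necessary for convergence on all families of proximal cutters.

To our knowledge these results are new. They do not extend to arbitrary cutters, as Example 5.1 shows.

Section 2 collects the tools, and Section 3 proves the convergence theorem. Section 4 treats convex feasibility problems. Section 5 proves the converse results, and Section 6 concludes.

## 2. Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, and $P_C$ for the metric projection onto a nonempty closed convex set $C$.

An operator $T$ with $\operatorname{Fix}T\neq\emptyset$ is a *cutter* if $\langle x-Tx,x-z\rangle\ge\|x-Tx\|^2$ for all $x\in\mathcal H$ and $z\in\operatorname{Fix}T$. The operator $T-I$ is *demi-closed at $0$* if $x_n\rightharpoonup x$ and $Tx_n-x_n\to0$ imply $Tx=x$. The weight function is *$\rho$-regular* if, for each $x$, some index $j$ satisfies $\omega_j(x)\|T_jx-x\|^2\ge\rho\max_i\|T_ix-x\|^2$.

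Put $r(y):=y-Sy$. If $z$ is a common fixed point of the cutters, then

$$\langle r(y),y-z\rangle\ge\sum_i\omega_i(y)\|y-T_iy\|^2\ge\|r(y)\|^2. \tag{2.1}$$

This is the inequality that is lost in the inconsistent case.

**Definition 2.1.** An operator $T$ is a *proximal cutter* if $T=I-\nabla f$, where $f:\mathcal H\to[0,\infty)$ is convex, has a $1$-Lipschitz gradient, and vanishes at some point.

These operators are exactly the proximal mappings that have a fixed point; see [2, Theorem 18.15]. They are firmly nonexpansive, and hence cutters. The main example is $T=P_C$, with $f=\frac12\operatorname{dist}(\cdot,C)^2$.

For such a function $f$ we have

$$f(y)+\langle\nabla f(y),h\rangle\le f(y+h)\le f(y)+\langle\nabla f(y),h\rangle+\tfrac12\|h\|^2. \tag{2.2}$$

Set $d:=\sqrt{2f}$. Taking $h=-\nabla f(y)$ in (2.2) gives $\|\nabla f(y)\|\le d(y)$. It follows from (2.2) that $d(y+h)\le d(y)+\|h\|$, so $d$ is $1$-Lipschitz. For a projection, $d(y)=\|Ty-y\|$, and $d$ is convex.

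**Proposition 2.1.** *Let $V:\mathcal H\to\mathbb R$ be convex and differentiable, let $\alpha\in[0,1]$, and let $y=(1-\alpha)x$. Then, for every $v\in\mathcal H$,*
$$V(y)\le(1-\alpha)V(x)+\alpha V(v)-\alpha\langle\nabla V(y),v\rangle .$$

*Proof.* Add the gradient inequalities at $y$ for the points $x$ and $v$, with weights $1-\alpha$ and $\alpha$. ∎

**Proposition 2.2** ([20, Lemma 2.5]). *Let $e_k\ge0$ satisfy $e_{k+1}\le(1-\alpha_k)e_k+\alpha_k\xi_k$, where $\alpha_k\in[0,1]$, $\sum_k\alpha_k=\infty$ and $\limsup_k\xi_k\le0$. Then $e_k\to0$.*

## 3. Algorithm and its convergence

In this section $T_i=I-\nabla f_i$, $i=1,\dots,m$, are proximal cutters. No common fixed point is assumed. We write $d_i=\sqrt{2f_i}$, $d_{\max}=\max_id_i$ and $f=(f_1,\dots,f_m)$.

The first two classes of weights are explicit. Given functions $\varphi_i:[0,\infty)\to[0,\infty)$ that are positive on $(0,\infty)$, put

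$$s(y):=\sum_j\varphi_j(d_j(y)),\qquad \omega_i(y):=\frac{\varphi_i(d_i(y))}{s(y)},\qquad F(y):=\sum_i\int_0^{d_i(y)}t\varphi_i(t)\,dt. \tag{3.1}$$

If $s(y)=0$, then $y$ is a common fixed point and $w(y)$ may be chosen arbitrarily.

**Definition 3.1.** The weights (3.1) are of *type A* if, for every $i$, the function $d_i$ is convex, $\varphi_i$ is continuous and nonincreasing, and $t\varphi_i(t)$ is nondecreasing.

They are of *type B* if every $\varphi_i$ is nondecreasing and there are constants $0\le q\le Q$ and $\rho>0$ such that, on $(0,\infty)$ and for every $i$,
$$t^{-q}\varphi_i(t)\text{ is nondecreasing},\qquad t^{-Q}\varphi_i(t)\text{ is nonincreasing},\qquad \varphi_i\ge\rho\sum_j\varphi_j .$$

The third class is implicit. A *weight rule* is a set-valued map $W:\mathbb R^m_+\rightrightarrows\Delta_m$ with closed graph and nonempty convex values, such that

$$\omega\in W(u),\quad 0\le v\le u,\quad v_i=u_i\text{ whenever }\omega_i>0\quad\Longrightarrow\quad\omega\in W(v). \tag{3.2}$$

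Following Karamardian [14], we call $W$ *pseudomonotone* if, for all $\omega\in W(u)$ and $\omega'\in W(v)$,
$$\langle\omega,v-u\rangle\ge0\quad\Longrightarrow\quad\langle\omega',v-u\rangle\ge0 .$$

For $y,c\in\mathcal H$, define the vector $u(y,c)$ by
$$u_i(y,c):=f_i(y)+\langle\nabla f_i(y),c-y\rangle+\tfrac12\|c-y\|^2 .$$
By (2.2), $u_i(y,c)\ge f_i(c)\ge0$. For projections, $u_i(y,c)=\frac12\|c-T_iy\|^2$.

**Definition 3.2.** A weight function $w$ is *centered* for the rule $W$ if $w(y)\in W(u(y,Sy))$ for all $y$. It is of *type C* if, in addition, $W$ is pseudomonotone.

Centered weights always exist, by Kakutani's theorem applied to the map $\omega\mapsto W(u(y,\sum_i\omega_iT_iy))$ on $\Delta_m$. Finding them is a finite-dimensional problem that needs no further evaluation of the operators.

The next two propositions show that problem (1.4) has a unique solution whenever it is feasible.

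**Proposition 3.1.** *For weights of type A or B, the function $F$ is convex and differentiable, and $\nabla F(y)=s(y)r(y)$. Moreover, $\operatorname{Fix}S=\operatorname{argmin}F$, and $S-I$ is demi-closed at $0$.*

*Proof.* Let $F_i$ be the $i$-th summand of $F$. For type A, it is a convex nondecreasing function of the convex function $d_i$. For both types,

$$F_i=\Psi_i\circ f_i,\qquad\Psi_i(u):=\int_0^u\varphi_i(\sqrt{2v})\,dv . \tag{3.3}$$

For type B, $\Psi_i$ is convex and nondecreasing. So $F$ is convex in both cases.

Each $\varphi_i$ is continuous on $(0,\infty)$ and bounded near $0$. Where $d_i>0$, the chain rule gives $\nabla F_i=\varphi_i(d_i)\nabla f_i$. Where $d_i(y)=0$, we have $F_i(y+h)=O(\|h\|^2)$ and $\nabla f_i(y)=0$, so the formula still holds. Hence $\nabla F=sr$ and $\operatorname{Fix}S=\operatorname{argmin}F$.

Let $y_n\rightharpoonup y$ and $r(y_n)\to0$. Since $s$ is bounded on bounded sets, $\nabla F(y_n)\to0$. The gradient inequality and weak lower semicontinuity give $F(x)\ge\liminf_nF(y_n)\ge F(y)$ for every $x$. Thus $y\in\operatorname{Fix}S$. ∎

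**Proposition 3.2.** *For weights of type C, the set $\operatorname{Fix}S$ equals*
$$E:=\Big\{z:\ \sum_i\omega_i\nabla f_i(z)=0\text{ for some }\omega\in W(f(z))\Big\}.$$
*This set is closed and convex, $S-I$ is demi-closed at $0$, and*

$$\langle r(y),y-z\rangle\ge\tfrac12\|r(y)\|^2\qquad(y\in\mathcal H,\ z\in E). \tag{3.4}$$

*Proof.* Let $z\in E$, with weights $\omega^*\in W(f(z))$. Then $z$ minimizes the convex function $\langle\omega^*,f(\cdot)\rangle$. Fix $y$, and put $u=u(y,Sy)$ and $\omega=w(y)\in W(u)$. We have
$$\langle\omega^*,u-f(z)\rangle\ge\langle\omega^*,f(Sy)-f(z)\rangle\ge0 .$$
Pseudomonotonicity gives $\langle\omega,u-f(z)\rangle\ge0$. Since $\sum_i\omega_i\nabla f_i(y)=r(y)$, the definition of $u$ gives $\langle\omega,u\rangle=\langle\omega,f(y)\rangle-\frac12\|r(y)\|^2$. By convexity,
$$\langle r(y),y-z\rangle\ge\langle\omega,f(y)-f(z)\rangle\ge\tfrac12\|r(y)\|^2,$$
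which is (3.4).

Taking $y=z$ shows that $E\subseteq\operatorname{Fix}S$. The reverse inclusion follows from $u(y,y)=f(y)$. Any point $z$ that satisfies the inequality in (3.4) for all $y$ is fixed by $S$. So $E$ is the solution set of a family of continuous affine inequalities, and it is closed and convex.

Let $y_n\rightharpoonup y$ and $r(y_n)\to0$. Along a subsequence, $f(y_n)\to\bar u$ and $w(y_n)\to\bar\omega$. Then also $u(y_n,Sy_n)\to\bar u$, so $\bar\omega\in W(\bar u)$. Weak lower semicontinuity gives $f(y)\le\bar u$. Passing to the limit in
$$\langle w(y_n),f(x)\rangle\ge\langle w(y_n),f(y_n)\rangle+\langle r(y_n),x-y_n\rangle,$$
we obtain $\langle\bar\omega,f(x)\rangle\ge\langle\bar\omega,\bar u\rangle$ for every $x$. Hence $y$ minimizes $\langle\bar\omega,f(\cdot)\rangle$, and $f_i(y)=\bar u_i$ whenever $\bar\omega_i>0$. By (3.2), $\bar\omega\in W(f(y))$, so $y\in E$. ∎

The iteration itself is that of [17].

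---

**Algorithm 1** The simultaneous cutter method

**Initialization:** Choose $x_1\in\mathcal H$, a weight function $w$, and sequences $\lambda_k>0$ and $\delta_k\in[0,1)$.

**Iterative steps:** For $k\ge1$, compute
$$y_k:=\delta_kx_k,\qquad x_{k+1}:=y_k+\lambda_k\Big(\sum_{i=1}^m\omega_i(y_k)T_iy_k-y_k\Big).$$

---

We abbreviate $\alpha_k:=1-\delta_k$ and $r_k:=r(y_k)$. Unless another value is specified, we set

$$\Lambda:=\begin{cases}2&\text{for type A},\\[1mm] \dfrac{2}{\mathrm e\,(Q+1)\,(1+\rho^{-1/(q+1)})}&\text{for type B},\\[3mm] 1&\text{for type C}.\end{cases} \tag{3.5}$$

**Assumption 3.1.** *The parameters satisfy:*

(i) $0<\liminf_k\lambda_k\le\limsup_k\lambda_k<\Lambda$;

(ii) $\alpha_k\to0$ *and* $\sum_k\alpha_k=\infty$.

**Remark 3.1.**

(i) Type A includes positive constant weights and the Huber weights $\varphi_i(t)=\min\{1,\tau/t\}$ for projections. For this type, all the parameters of [17] are allowed.

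(ii) For projections, weights of type B are $\rho$-regular. The weights (1.3) correspond to $q=Q=1$ and $\rho=1/m$. Equal weights on the violated constraints correspond to $q=Q=0$ and $\rho=1/m$.

(iii) The majorization used below for type A is classical for Weiszfeld-type methods; see [7, 18]. Inequality (3.4) extends to pseudomonotone rules the basic inequality for the gradient mapping of a minimax problem [16, Section 2.3].

**Lemma 3.1.** *For weights of type A or B, every $y\in\mathcal H$ and every $\lambda\in(0,\Lambda]$,*

$$F(y-\lambda r(y))\le F(y)-\lambda\Big(1-\frac\lambda\Lambda\Big)s(y)\|r(y)\|^2 . \tag{3.6}$$

*Proof.* For type A, the functions $\Psi_i$ in (3.3) are concave and nondecreasing. By (2.2),
$$F(y+h)\le F(y)+\sum_i\varphi_i(d_i(y))\big(f_i(y+h)-f_i(y)\big)\le F(y)+s(y)\big(\langle r(y),h\rangle+\tfrac12\|h\|^2\big).$$
Take $h=-\lambda r(y)$.

Now consider type B. Let $y',y''$ be points with $a:=d_i(y')\le b:=d_i(y'')$. If $a>0$, then
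$$a\big(\varphi_i(b)-\varphi_i(a)\big)\le a\varphi_i(b)\big(1-(a/b)^Q\big)\le Q\varphi_i(b)(b-a),$$
because $1-x^Q\le-Q\ln x\le Q(1/x-1)$ for $0<x\le1$. The resulting bound also holds if $a=0$. Since $\|\nabla f_i(y')\|\le a$, and $d_i$ and $\nabla f_i$ are $1$-Lipschitz, we obtain

$$\|\nabla F_i(y'')-\nabla F_i(y')\|\le(Q+1)\varphi_i(b)\|y''-y'\|. \tag{3.7}$$

We may assume that $A:=d_{\max}(y)>0$. Put
$$N:=\rho^{-1/(q+1)}\ge1,\qquad\theta:=A/N,\qquad\tau:=\theta/(Q+1).$$
Since $d_i(y)+\tau\le(1+\frac1{Q+1})\max\{d_i(y),\theta\}$, the two growth conditions give
$$\varphi_i(d_i(y)+\tau)\le \mathrm e\big(\varphi_i(d_i(y))+\varphi_i(\theta)\big)\le \mathrm e\big(\varphi_i(d_i(y))+N^{-q}\varphi_i(A)\big).$$
Choose $j$ with $d_j(y)=A$. Then $\sum_i\varphi_i(A)\le\varphi_j(A)/\rho\le N^{q+1}s(y)$. Hence
$$\sum_i\varphi_i(d_i(y)+\tau)\le \mathrm e(1+N)s(y).$$

By (3.7), $\|\nabla F(y+h)-\nabla F(y)\|\le(2s(y)/\Lambda)\|h\|$ whenever $\|h\|\le\tau$. Integration gives
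$$F(y+h)\le F(y)+s(y)\langle r(y),h\rangle+\frac{s(y)}\Lambda\|h\|^2\qquad(\|h\|\le\tau).$$
The vector $h=-\lambda r(y)$ satisfies $\|h\|\le\Lambda A\le\tau$, and (3.6) follows. ∎

The next lemma is a variant of the usual argument for anchored iterations (compare [15, 17]). The extra term $\Theta$ allows steps that increase the distance to the solution.

**Lemma 3.2.** *Let Assumption 3.1(ii) hold. Suppose that $\operatorname{Fix}S$ is nonempty, closed and convex, and that $S-I$ is demi-closed at $0$. Put $x^*:=P_{\operatorname{Fix}S}0$. Let $\Theta:\mathcal H\to[0,\infty)$ be convex and differentiable with $\Theta(x^*)=0$, and let $V:=\|\cdot-x^*\|^2+\Theta$. Suppose that there are $c,M>0$ such that, for all large $k$,*
$$V(x_{k+1})\le V(y_k)-c\|r_k\|^2\quad\text{and}\quad\|\nabla\Theta(y_k)\|\le M\|r_k\|.$$
*Then $x_k\to x^*$.*

*Proof.* By convexity, $V(x_{k+1})\le\delta_kV(x_k)+\alpha_kV(0)$ for large $k$. Thus $(x_k)$ and $(y_k)$ are bounded. Proposition 2.1 with $v=x^*$ gives $V(x_{k+1})\le\delta_kV(x_k)+\alpha_k\xi_k$, where
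$$\xi_k:=-2\langle y_k-x^*,x^*\rangle+M\|x^*\|\|r_k\|-\frac c{\alpha_k}\|r_k\|^2 .$$

Suppose that $\xi_k\ge\eta>0$ along a subsequence. Since $\alpha_k\to0$, this forces $r_k\to0$ along it. A further subsequence of $(y_k)$ converges weakly to some $y\in\operatorname{Fix}S$. As $\langle y-x^*,x^*\rangle\ge0$, we reach a contradiction. Hence $\limsup_k\xi_k\le0$, and Proposition 2.2 gives $V(x_k)\to0$. ∎

We will use the following special case. Suppose that

$$\langle r(y),y-x^*\rangle\ge\kappa\|r(y)\|^2\quad\text{for all }y. \tag{3.8}$$

Then $\|x_{k+1}-x^*\|^2\le\|y_k-x^*\|^2-\lambda_k(2\kappa-\lambda_k)\|r_k\|^2$. So the two inequalities of Lemma 3.2 hold with $\Theta=0$, provided that Assumption 3.1(i) holds with $\Lambda=2\kappa$.

**Theorem 3.1.** *Let $T_1,\dots,T_m$ be proximal cutters, with or without a common fixed point. Let $w$ be of type A, B or C. Let $(x_k)$ be generated by Algorithm 1 under Assumption 3.1, with $\Lambda$ as in (3.5).*

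(i) *If $\operatorname{Fix}S\ne\emptyset$, then $(x_k)$ converges strongly to the unique solution of problem (1.4).*

(ii) *For types A and B, we always have $F(x_k)\to\inf F$, and $\|x_k\|\to\infty$ if $\operatorname{Fix}S=\emptyset$.*

*Proof.* For type C, assertion (i) follows from Proposition 3.2 and Lemma 3.2, since (3.8) holds with $\kappa=\frac12$.

Let $w$ be of type A or B, and write $s_k=s(y_k)$. By Lemma 3.1, there is $c_1>0$ such that, for large $k$,

$$F(x_{k+1})\le F(y_k)-c_1s_k\|r_k\|^2. \tag{3.9}$$

Since $F(y_k)\le\delta_kF(x_k)+\alpha_kF(0)$, the sequence $F(y_k)$ is bounded. The functions $t\varphi_i(t)$ are positive and nondecreasing on $(0,\infty)$, so $d_{\max}(y_k)$ is bounded. Hence $s_k\le\bar s$ for some $\bar s$.

We prove (ii) first. Fix $v\in\mathcal H$. Proposition 2.1 and (3.9) give
$$\begin{aligned}F(x_{k+1})-F(v)&\le\delta_k\big(F(x_k)-F(v)\big)+s_k\big(\alpha_k\|v\|\|r_k\|-c_1\|r_k\|^2\big)\\&\le\delta_k\big(F(x_k)-F(v)\big)+\frac{\bar s\|v\|^2}{4c_1}\alpha_k^2 .\end{aligned}$$
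Apply Proposition 2.2 to the positive part of $F(x_k)-F(v)$. It gives $\limsup_kF(x_k)\le F(v)$. As $v$ is arbitrary, $F(x_k)\to\inf F$. Every weak cluster point of $(x_k)$ therefore minimizes $F$. If there is no minimizer, then $(x_k)$ has no bounded subsequence.

For (i), let $x^*$ be the minimizer of $F$ of least norm. We distinguish two cases.

**Case 1.** $F(x^*)=0$. Then $x^*$ is a common fixed point. By (2.1), inequality (3.8) holds with $\kappa=1$. Lemma 3.2 gives $x_k\to x^*$, even with $\Lambda=2$.

**Case 2.** $F(x^*)>0$. Then $\inf_{\mathcal H}d_{\max}>0$. So $d_{\max}(y_k)$ stays in a compact subset of $(0,\infty)$, and $s_k\ge s_0$ for some $s_0>0$. Monotonicity of $\nabla F$ gives $\langle r_k,y_k-x^*\rangle\ge0$. Thus, for large $k$,
$$\|x_{k+1}-x^*\|^2\le\|y_k-x^*\|^2+4\|r_k\|^2 .$$
Put $\Theta:=5(F-F(x^*))/(c_1s_0)$. By (3.9), the function $V$ of Lemma 3.2 satisfies $V(x_{k+1})\le V(y_k)-\|r_k\|^2$. Also, $\|\nabla\Theta(y_k)\|\le5\bar s\|r_k\|/(c_1s_0)$. Lemma 3.2 gives $x_k\to x^*$. ∎

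## 4. Minimal norm solution to convex feasibility problems

Let $C_1,\dots,C_m$ be nonempty closed convex sets, possibly with empty intersection, and let $T_i=P_{C_i}$. For $p\in[2,\infty]$, consider

$$\text{minimize }\tfrac12\|x\|^2\quad\text{subject to }x\in\operatorname*{argmin}_{y\in\mathcal H}\big\|(d_1(y),\dots,d_m(y))\big\|_p . \tag{4.1}$$

If the sets intersect, this is problem (1.1). For $2<p<\infty$, Theorem 3.1 applies with $\varphi_i(t)=t^{p-2}$. For $p=3$, that is, for the weights (1.3), the constant in (3.5) can be improved.

**Corollary 4.1.** *Suppose that problem (4.1) with $p=3$ is feasible. Use the weights (1.3), and let Assumption 3.1 hold with $\Lambda=2/(2+\sqrt m)$, or with $\Lambda=1$ if $m=2$. Then Algorithm 1 converges strongly to the solution of (4.1).*

*Proof.* By Proposition 3.1 and Lemma 3.2, it suffices to prove (3.8) with $\kappa=\Lambda/2$. Fix $y$ with $r(y)\ne0$, and put
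$$v_i=y-T_iy,\quad \bar v_i=x^*-T_ix^*,\quad a_i=\|v_i\|,\quad b_i=\|\bar v_i\|,\quad s=\sum_ia_i .$$
Let $g_i:=a_iv_i-b_i\bar v_i$. Since $\nabla F(x^*)=0$, we have $g:=\sum_ig_i=s\,r(y)$.

The vectors $a_iv_i$ and $b_i\bar v_i$ are outer normals to $C_i$ at $T_iy$ and $T_ix^*$, respectively. Hence $\langle g_i,T_iy-T_ix^*\rangle\ge0$, and
$$K:=\langle g,y-x^*\rangle\ge\sum_ik_i,\qquad k_i:=\langle g_i,v_i-\bar v_i\rangle .$$
With $\iota_i:=a_ib_i-\langle v_i,\bar v_i\rangle\ge0$, direct expansion gives
$$k_i=(a_i+b_i)\big((a_i-b_i)^2+\iota_i\big),\qquad\|g_i\|^2=(a_i^2-b_i^2)^2+2a_ib_i\iota_i .$$
Thus $\|g_i\|^2\le(a_i+b_i)k_i$ and $k_i\ge|a_i-b_i|^3$. The Cauchy–Schwarz and Hölder inequalities give

$$\|g\|^2\le\Big(s+\sum_ib_i\Big)K\le\big(2s+m^{2/3}K^{1/3}\big)K. \tag{4.2}$$

Let $t:=sK/\|g\|^2=\langle r(y),y-x^*\rangle/\|r(y)\|^2$. Since $\|g\|\le\sum_ia_i^2\le s^2$, we have $K\le ts^3$. Then (4.2) implies
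$$1\le2t+(\sqrt m\,t)^{4/3}.$$
If $t<1/(2+\sqrt m)$, the right-hand side is at most $(2+\sqrt m)t<1$. Hence $t\ge1/(2+\sqrt m)$.

Now let $m=2$. The equation $\nabla F(x^*)=0$ gives $\bar v_1=-\bar v_2$. So $x^*$ minimizes $d_1+d_2$: either this function vanishes at $x^*$, or its gradient does. Hence $b_1+b_2\le s$, and the first inequality in (4.2) gives $t\ge\frac12$. ∎

One need not know in advance whether the sets intersect. The following safeguard changes only finitely many of the parameters of [17] in the consistent case.

**Corollary 4.2.** *Suppose that problem (4.1) with $p=3$ is feasible. Use the weights (1.3), let Assumption 3.1(ii) hold, and let $\bar\lambda_k\in(\varepsilon,2-\varepsilon)$. With $\sigma_k:=1+\sum_{j\le k}\alpha_j$, set*
$$\lambda_k:=\begin{cases}\bar\lambda_k&\text{if }\sum_{j\le k}d_{\max}(y_j)^2\le\sqrt{k\sigma_k},\\ 1/(2+\sqrt m)&\text{otherwise.}\end{cases}$$
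*Then Algorithm 1 converges strongly to the solution of (4.1). If the sets intersect, then $\lambda_k=\bar\lambda_k$ for all large $k$.*

*Proof.* Note that $\sigma_k=o(k)$. If the sets do not intersect, then $\min F>0$ and $\inf d_{\max}>0$. The test then fails for all large $k$, and Corollary 4.1 applies.

If they intersect, convergence follows from Case 1 in the proof of Theorem 3.1. By (2.1) and the $\frac1m$-regularity of the weights, there is $c>0$ with
$$\|x_{j+1}-x^*\|^2\le\|x_j-x^*\|^2+\alpha_j\|x^*\|^2-c\,d_{\max}(y_j)^2 .$$
So the sum in the test is $O(\sigma_k)=o(\sqrt{k\sigma_k})$. ∎

Centered weights remove the dependence on both $m$ and $p$.

**Corollary 4.3.** *Let $2<p\le\infty$, and suppose that problem (4.1) is feasible. Let $Sy$ be the minimizer of*
$$c\mapsto\big\|(\|c-T_1y\|,\dots,\|c-T_my\|)\big\|_p .$$
*Under Assumption 3.1 with $\Lambda=1$, the iteration (1.2) converges strongly to the solution of (4.1).*

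*Proof.* Let $\Psi(u)=\sum_iu_i^{p/2}$, or $\Psi(u)=\max_iu_i$ if $p=\infty$. For finite $p$ and $u\neq0$, let $W(u)$ be $\nabla\Psi(u)$ normalized to lie in $\Delta_m$, and let $W(0)=\Delta_m$. For $p=\infty$, let $W(u)$ consist of the weights supported on the largest coordinates of $u$. These are weight rules.

Suppose that $\omega\in W(u)$, $\omega'\in W(v)$ and $\langle\omega,v-u\rangle\ge0$. If $u=0$, then clearly $\langle\omega',v-u\rangle\ge0$. Otherwise, the subgradient inequality at $u$ gives $\Psi(v)\ge\Psi(u)>0$. The subgradient inequality at $v$ then gives $\langle\omega',v-u\rangle\ge0$. So $W$ is pseudomonotone.

The optimality condition for $Sy$ says that $Sy=\sum_i\omega_iT_iy$ for some $\omega\in W(u(y,Sy))$. Likewise, $E=\operatorname{argmin}(\Psi\circ f)$. Theorem 3.1 applies with weights of type C. ∎

**Remark 4.1.**

(i) For $p=\infty$, $Sy$ is the center of the smallest ball containing the points $T_iy$. If $R$ is its radius, then
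$$\sum_i\omega_i(y)d_i(y)^2=\|r(y)\|^2+R^2\ge\tfrac12d_{\max}(y)^2 .$$
Thus, in the consistent case, the constant in the basic estimate of [17] improves from $1/m$ for equal weights to $1/2$.

(ii) For finitely many half-spaces, as in [17, Section 5], problem (4.1) is always feasible. Indeed, the set of $v\in\mathbb R^m$ that dominate $(d_1(x),\dots,d_m(x))$ for some $x$ is then a nonempty polyhedron, so $\|v\|_p$ attains its minimum on it.

## 5. Sharpness of the assumptions

We start with an elementary test for divergence.

**Lemma 5.1.** *Let $\mathcal H=\mathbb R$, $r(0)=0$ and $r'(0)=\mu$. Let $\lambda\ne\lambda'$ be positive numbers with $|1-\lambda\mu|>1$ and $|1-\lambda'\mu|>1$. If $x_1\ne0$ and $0<\delta_k\to1$, then there are $\lambda_k\in\{\lambda,\lambda'\}$ for which $x_k\not\to0$.*

*Proof.* If $y_k\ne0$, at most one of the two values gives $x_{k+1}=0$. So we can keep all iterates nonzero. If $x_k\to0$, then $|x_{k+1}/x_k|=\delta_k|1-\lambda_k\mu+o(1)|>1$ for large $k$, which is impossible. ∎

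**Example 5.1.** Theorem 3.1 fails for general Lipschitz continuous cutters. On $\mathbb R$, put
$$\theta(x)=\min\big\{\max\{x+3,0\},\max\{1,2-x\}\big\},\qquad T_1x=x-\theta(x),\qquad T_2x=x+\theta(-x).$$
These are cutters, with fixed point sets $(-\infty,-3]$ and $[3,\infty)$. Near $0$ we have $r(x)=-x$ for equal weights, and $r(x)=-2x$ for the weights (1.3). So $0$ solves (1.4), but Lemma 5.1 applies however small the relaxation parameters are.

The next theorem shows that the conditions defining type A are exactly those needed to keep the interval $(0,2)$.

**Theorem 5.1.** *Let $\varphi:[0,\infty)\to[0,\infty)$ be continuous, and positive and differentiable on $(0,\infty)$. Use the weights (3.1) with $\varphi_i=\varphi$. The following are equivalent:*

(a) *For every finite family of metric projections with $\operatorname{Fix}S\ne\emptyset$, every $x_1$, and all parameters satisfying Assumption 3.1 with $\Lambda=2$, Algorithm 1 converges strongly to a solution of (1.4).*

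(b) *The function $\varphi$ is nonincreasing, and $t\varphi(t)$ is nondecreasing.*

*Proof.* Theorem 3.1 shows that (b) implies (a).

Assume (a) and fix $t>0$. Take $C_1=(-\infty,-t]$ and $C_2=[t,\infty)$ in $\mathbb R$. For $|y|<t$,

$$r(y)=\frac{(t+y)\varphi(t+y)-(t-y)\varphi(t-y)}{\varphi(t+y)+\varphi(t-y)},\qquad \mu:=r'(0)=1+\frac{t\varphi'(t)}{\varphi(t)} . \tag{5.1}$$

The solution of (1.4) is $0$. If $\mu\notin[0,1]$, then Lemma 5.1 applies with two values in $(0,2)$ close to $2$, contradicting (a). Hence $\varphi'(t)\le0\le(t\varphi(t))'$ for all $t>0$. ∎

Next, fix $q>0$ and use the weights (3.1) with $\varphi_i(t)=t^q$. Call $\Lambda\in(0,2]$ *admissible* if Algorithm 1 converges strongly to the solution of (1.4) for all families of $m$ metric projections with $\operatorname{Fix}S\ne\emptyset$, all $x_1$, and all parameters satisfying Assumption 3.1. Let $\Lambda^*(m,q)$ be the supremum of the admissible numbers.

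**Theorem 5.2.** *For every $q>0$ there is a constant $C_q$ such that, for all $m\ge2$,*
$$\frac{2}{\mathrm e(q+1)(1+m^{1/(q+1)})}\le\Lambda^*(m,q)\le\min\Big\{\frac2{q+1},\ \frac{C_q}{m^{1/(q+1)}}\Big\}.$$
*Moreover, $\Lambda^*(2,1)=1$.*

*Proof.* The lower bound is Theorem 3.1. In (5.1) we now have $\mu=q+1$, and adding copies of the whole space does not change $S$. So Lemma 5.1 gives $\Lambda^*(m,q)\le2/(q+1)$. Together with Corollary 4.1, this gives $\Lambda^*(2,1)=1$.

It suffices to prove the remaining bound for large $m$. We construct a divergent orbit in $\mathbb R^2$. One distant set causes a long step whenever all the other constraints hold, and three heavily repeated sets lead the orbit back.

**Step 1: the sets.** Write $v_\vartheta=(\cos\vartheta,\sin\vartheta)$. For $D\ge3$, put
$$\begin{aligned}C_1&=\{x:\langle v_{-\pi/6},x\rangle\le2\},&C_2&=\{x:\langle v_{\pi/6},x\rangle\le2\},\\ C_3&=\{x:\|x\|\le1\},&C_4&=\{x:\langle v_0,x\rangle\ge D\}.\end{aligned}$$
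The gradients of the signed distances to these sets are
$$\nu_1=v_{-\pi/6},\qquad\nu_2=v_{\pi/6},\qquad\nu_3(x)=x/\|x\|,\qquad\nu_4=-v_0 .$$

Let $K_0=\ell v_0+C_3$, and let $K_j=P_{C_j}(K_{j-1})$ for $j=1,2,3$. As $\ell\to\infty$,
$$K_1=\tfrac\ell2v_{\pi/3}+O(1),\qquad K_2=\tfrac\ell4v_{2\pi/3}+O(1),\qquad K_3=v_{2\pi/3}+O(1/\ell).$$
Fix $\ell>2$ so large that, for $j=1,2,3$:

* $K_j$ lies in $\partial C_j$, and in the interior of $C_i$ for every $i<j$;
* $K_j$ is disjoint from $C_{j+1}$;
* $\langle\nu_j,\nu_{j+1}\rangle>0$ on $K_j$.

For the last property, note that the three inner products are $\frac12$, $2/\|x\|$ and $\frac12+O(1/\ell)$.

Let $U_j(\eta)$ be the open $\eta$-neighborhood of $K_j$. By compactness, there are $\eta_0>0$ and $\gamma\in(0,1]$, independent of $D$, such that on $U_j(\eta_0)$

$$d_i=0\ \ (i<j),\qquad d_{j+1}\ge\eta_0,\qquad\langle\nu_j,\nu_{j+1}\rangle\ge\gamma . \tag{5.2}$$

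**Step 2: crossing a boundary.** For positive numbers $c_i$, consider the vector fields
$$X_j:=-\sum_{i\le j}c_id_i^{\,q+1}\nu_i .$$
They are negative gradients of convex functions, and they are locally Lipschitz by (3.7).

Let $j\le3$ and $2\eta/\gamma<\eta_0$. We claim that every trajectory of $X_{j+1}$ starting in $U_j(\eta)$ reaches $\operatorname{int}C_j\cap U_j(2\eta/\gamma)$.

On $U_j(\eta_0)$, the field equals $-\beta\nu_j-\beta'\nu_{j+1}$, with $\beta\ge0$ and $\beta'\ge c_{j+1}\eta_0^{q+1}$. By (5.2), the signed distance to $C_j$ decreases at a rate of at least $\gamma(\beta+\beta')$. This rate is bounded away from zero and is at least $\gamma$ times the speed. The signed distance starts below $\eta$. It therefore becomes negative in finite time, after a path of length at most $\eta/\gamma$. This proves the claim.

**Step 3: choosing the coefficients.** Say that a field *steers* $K_0$ into an open set $U$ if every forward trajectory starting in $K_0$ meets $U$. By compactness of $K_0$ and Gronwall's inequality, this property is stable. More precisely, there are $R,\sigma>0$ such that it persists for every locally Lipschitz field that differs from the given one by at most $\sigma$ on the ball $\{\|x\|\le R\}$.

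We show by induction on $j=1,2,3$ that, for each $\eta>0$, there are positive rational numbers $c_1,\dots,c_j$ such that $X_j$ steers $K_0$ into $U_j(\eta)$. For $j=1$, each trajectory converges to the projection of its starting point onto $C_1$.

Let $j\in\{1,2\}$, and choose $\eta'>0$ with $2\eta'/\gamma<\min\{\eta,\eta_0\}$. Choose $c_1,\dots,c_j$ so that $X_j$ steers $K_0$ into $U_j(\eta')$. If $c_{j+1}$ is small, then $X_{j+1}$ does so as well. By Step 2, each of its trajectories from $K_0$ reaches a point $x'\in C_j\cap U_j(2\eta'/\gamma)$.

We have $P_{C_{j+1}}x'\in U_{j+1}(2\eta'/\gamma)$. By (5.2), both $x'$ and $P_{C_{j+1}}x'$ lie in $C_1\cap\dots\cap C_j$, and so does the segment between them. On that segment only the last term of $X_{j+1}$ acts. The trajectory therefore follows the segment and enters $U_{j+1}(\eta)$. This completes the induction.

**Step 4: the family of $m$ sets.** Fix $\eta$ with $2\eta/\gamma<\eta_0$, and coefficients such that $X_3$ steers $K_0$ into $U_3(\eta)$. After rescaling time, we may assume that $c_1,c_2,c_3$ are integers. Let $R\ge3$ and $\sigma$ be stability constants for this field. All these numbers depend only on $q$. Set
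$$n:=\Big\lfloor\frac{m-1}{c_1+c_2+c_3}\Big\rfloor,\qquad D:=\tfrac12(\sigma n)^{1/(q+1)},$$
and take $m$ so large that $D\ge R$.

The family consists of $nc_j$ copies of $C_j$ for $j=1,2,3$, one copy of $C_4$, and enough copies of $\mathbb R^2$ to make $m$ sets. Its function $F$ is coercive, so $\operatorname{Fix}S\ne\emptyset$. Also, $-\nabla F/n=X_4$ with $c_4=1/n$. For $\|x\|\le R$,
$$\|X_4(x)-X_3(x)\|\le(2D)^{q+1}/n=\sigma .$$
Hence $X_4$ steers $K_0$ into $U_3(\eta)$ and, by Step 2, into $\operatorname{int}C_3$.

**Step 5: the orbit.** Let $(\delta_k)$ satisfy Assumption 3.1(ii). The choice $\lambda_k=hs(y_k)/n$ turns Algorithm 1 into

$$x_{k+1}=\delta_kx_k+hX_4(\delta_kx_k). \tag{5.3}$$

By compactness of $K_0$ and convergence of Euler's method, there is a closed ball $B$ with the following property. For every small $h>0$, each Euler orbit of $X_4$ from $K_0$ enters $\operatorname{int}C_3$ within a bounded number of steps, and stays in $\operatorname{int}B$ until then.

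The function $s$ is continuous and positive, because $C_3\cap C_4=\emptyset$. Fix such an $h$ with $hs/n\le\ell/(D-1)$ on $B$. Since $\delta_k\to1$, continuity and compactness give an index $k_0$ such that the same property holds for (5.3), started in $K_0$ at any time $k\ge k_0$.

If $x_k\in C_3$, then $y_k\in C_3\subset C_1\cap C_2$, so all the weight lies on $C_4$. Thus $x_{k+1}=y_k+\lambda_kd_4(y_k)v_0$.

Start at $x_1=0$, and use $\lambda_k=1/(k_0(D+1))$ for $k<k_0$. This keeps the iterates in $C_3$ up to time $k_0$. For $k\ge k_0$, take $\lambda_k=\ell/d_4(y_k)$ if $x_k\in C_3$, which puts $x_{k+1}$ in $K_0$. Otherwise use (5.3).

The orbit visits the disjoint compact sets $C_3$ and $K_0$ infinitely often, so it diverges. The parameters satisfy $0<\inf_k\lambda_k\le\sup_k\lambda_k\le\ell/(D-1)$. Hence
$$\Lambda^*(m,q)\le\frac{\ell}{D-1}=O\big(m^{-1/(q+1)}\big). \qquad ∎$$

Finally, we prove the converse for type C. A *continuous positive rule* is a continuous map $W:\mathbb R^m_+\setminus\{0\}\to\Delta_m$ such that $W_i(u)>0$ whenever $u_i>0$, extended by $W(0)=\Delta_m$. Every such map is a weight rule.

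**Theorem 5.3.** *For a continuous positive rule $W$, the following are equivalent:*

(a) *For all families of $m$ proximal cutters with $E\ne\emptyset$, all centered weights, all $x_1$, and all parameters satisfying Assumption 3.1 with $\Lambda=1$, Algorithm 1 converges strongly to a point of $E$ of least norm.*

(b) *The rule $W$ is pseudomonotone.*

*Proof.* Theorem 3.1 and Proposition 3.2 show that (b) implies (a).

Suppose that (b) fails. Then $\langle\omega,v-u\rangle\ge0>\langle\omega',v-u\rangle$ for some $\omega\in W(u)$ and $\omega'\in W(v)$. The second inequality gives $u\ne0$. The first then gives $v\neq0$, by positivity of the rule.

Adding a small positive multiple of $(1,\dots,1)$ to $v$ makes both inequalities strict. After a further small perturbation, we may assume that $u_i,v_i>0$ and $u_i\ne v_i$ for all $i$. The continuous function
$$\psi(t):=\langle W(u+t(v-u)),v-u\rangle$$
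satisfies $\psi(0)>0>\psi(1)$. Choose $0<t_0<t_1<1$ and $\beta>0$ such that $\psi(t_0)=0$ and $\psi\le-\beta$ on $[t_1,1]$.

For $c>0$, let $h_c(t)$ equal $0$ for $t\le0$, $t^2/2$ for $0\le t\le c$, and $ct-c^2/2$ for $t\ge c$. Let $\eta>0$ be small, and take $c=\eta|v_i-u_i|$, so that $c^2/2<\min\{u_i,v_i\}$. A suitable translate of $h_c$, or of its reflection, is then a function $f_i$ on $\mathbb R$ with
$$f_i(x)=u_i+(t_0+\eta x)(v_i-u_i)\qquad\text{whenever }0\le t_0+\eta x\le1 .$$
Each $f_i$ defines a proximal cutter, and $|f_i'|\le L\eta$, where $L=\|v-u\|_\infty$. Since $\psi(t_0)=0$, we have $0\in E$.

Put $a=(t_1-t_0)/\eta$ and $b=(1-t_0)/\eta$. For any centered weights, $|r(y)|\le L\eta$ and $u(y,Sy)=f(y)+O(\eta^2)$, uniformly in $y$. The rule $W$ is uniformly continuous near the segment $[u,v]$. For small $\eta$ we therefore have
$$r(y)\le-\eta\beta/2\quad(a\le y\le b),\qquad b-L\eta>a .$$

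Take $\lambda_k=\frac12$ and $\delta_k=k/(k+1)$. If $y_k\ge a$, then
$$x_{k+1}\ge a':=\min\{a+\eta\beta/4,\ b-L\eta\}>a .$$
Choose $k_0$ with $\delta_ka'\ge a$ for all $k\ge k_0$. Since $r$ is bounded, we can take $x_1$ so large that $y_{k_0}\ge a$. Then $y_k\ge a>0$ for all $k\ge k_0$. So $(x_k)$ does not converge to $0$, and (a) fails. ∎

## 6. Conclusion

For proximal cutters and weights of types A, B or C, the method of [17] needs no common fixed point. With relaxation parameters in the range given by (3.5), it converges strongly to the minimal norm fixed point of the weighted average whenever that average has a fixed point. For projections with the residual weights (1.3), inconsistency reduces the admissible range from $(0,2)$ to an interval of length of order $m^{-1/2}$. The safeguard of Corollary 4.2 eventually keeps the original parameters on consistent problems, and centered weights give a range independent of $m$.

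We have not determined the exact value of $\Lambda^*(m,q)$ in general, nor the largest admissible range for centered weights. The divergent orbit in Theorem 5.2 uses variable relaxation parameters, as [17] permits. Whether constant parameters obey a bound of the same order remains open.
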